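\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{A short proof of the strong consistency of the least squares estimator
for the fractional Ornstein-Uhlenbeck sheet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clarke De la Cerda and Tudor stated that the least squares estimator of the drift of the
fractional Ornstein-Uhlenbeck sheet is strongly consistent when both Hurst parameters belong
to $(\frac12,\frac58)$. We give a short, self-contained proof, valid for all Hurst parameters
in $(\frac12,1)$. It compares the numerator and the denominator of the error with the mean
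energy of the solution, which never has to be computed. Neither Bessel functions nor
hypercontractivity are needed.
\end{abstract}

{\bf 2020 AMS Classification Numbers:} 60G15, 60G22, 60H07, 62M40.

\smallskip

{\bf Key words:} fractional Brownian sheet, drift estimation, divergence integral, strong
consistency.

\section{Introduction}

Let $B$ be a fractional Brownian sheet with Hurst parameters $\alpha,\beta\in(\frac12,1)$ and
let $\theta>0$. The fractional Ornstein-Uhlenbeck sheet is the field $X$ which satisfies
\begin{equation}\label{eq}
X_{t,s}=-\theta\int_0^t\int_0^s X_{u,v}\,dv\,du+B_{t,s},\qquad t,s\ge 0.
\end{equation}
The problem is to recover $\theta$ from one path of $X$, observed on a large rectangle
$[0,T]\times[0,S]$.

In the one-parameter model, the maximum likelihood estimator was analyzed in \cite{KB} and the
least squares estimator in \cite{HN}; see \cite{HNZ} for nonlinear drifts. In the last two
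papers the ergodic theorem takes care of the denominator of the estimator. For equations driven
by the sheet, likelihood methods are developed in \cite{SoTu}. The least squares estimator for
(\ref{eq}) is due to Clarke De la Cerda and Tudor \cite{CT}. It is
\[
\widehat\theta_{T,S}=-\frac{\int_0^T\int_0^S X_{t,s}\,dX_{t,s}}{\int_0^T\int_0^S X_{t,s}^2\,ds\,dt},
\]
where $dX_{t,s}$ stands for $-\theta X_{t,s}\,ds\,dt+dB_{t,s}$ and the integral against $B$ is a
divergence. Thus
\begin{equation}\label{err}
\widehat\theta_{T,S}-\theta=-\frac{F_{T,S}}{G_{T,S}},\qquad
F_{T,S}=\int_0^T\int_0^S X_{t,s}\,dB_{t,s},\qquad
G_{T,S}=\int_0^T\int_0^S X_{t,s}^2\,ds\,dt .
\end{equation}
The main theorem of \cite{CT} (Theorem 1 there) says that $\widehat\theta_{T,S}\to\theta$ almost
surely as $T,S\to\infty$ if $\alpha,\beta\in(\frac12,\frac58)$. The argument relies on the
asymptotics of the Bessel function $J_0$, on an eightfold singular integral and on
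hypercontractivity. It is the only earlier argument we know of, and it has gaps, which we
describe in Remark \ref{gaps}. A separate statement of \cite{CT}, on the failure of asymptotic
normality, is neither used nor treated here.

We prove the consistency theorem for all $\alpha,\beta\in(\frac12,1)$, by measuring everything
against the mean energy
\[
m(T,S)=\E\,G_{T,S}.
\]
The isometry of multiple integrals shows that $F_{T,S}$ is at most of order
$T^{\alpha-\frac12}S^{\beta-\frac12}\sqrt{m}$. Jensen's inequality shows that $G_{T,S}$ is seldom
much smaller than $m$. The equation itself gives $m\ge cTS$. So the error is at most of order
$T^{\alpha-1}S^{\beta-1}$, which is summable over dyadic scales. The inequality
$m(2T,2S)\le 64\,m(T,S)$ lets us cover the values of $(T,S)$ between these scales.

The individual tools are classical. Maximal inequalities for fractional divergence integrals go
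back to \cite{AN} and are applied to strong consistency in \cite{HNZ}. We derive ours by the
dyadic decomposition of Rademacher, Menshov and Kolmogorov (compare \cite{Se}). Our bound on the
denominator is an elementary instance of the anti-concentration of Gaussian polynomials
\cite{CW}, and negative moments of Gaussian quadratic forms appear in connection with drift
estimation in \cite{HLN}. The doubling inequality rests on the well-known fact that the Volterra
integration operator has nonnegative real part.

The plan is the following. Section 2 recalls the one estimate that we need from the Malliavin
calculus. Section 3 derives the two properties of $m$ from the equation. Section 4 treats the
numerator, then the denominator, and ends with the theorem.

\section{Preliminaries}

Throughout, $\alpha,\beta\in(\frac12,1)$ and $\theta>0$. The letters $c,C$ denote positive
constants which depend only on these three numbers, and $z,z'$ denote points of $\mathbb{R}_+^2$.

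The sheet $B$ is the continuous centered Gaussian field with covariance
\[
\E\,B_{t,s}B_{u,v}=\tfrac14\left(t^{2\alpha}+u^{2\alpha}-|t-u|^{2\alpha}\right)
\left(s^{2\beta}+v^{2\beta}-|s-v|^{2\beta}\right).
\]
In particular, its increment over any unit square has variance $1$, and for $h>0$ the field
$(B_{h+t,s}-B_{h,s})_{t,s\ge0}$ has the same law as $B$. The Hilbert space $\HH$ of $B$ contains
the bounded measurable functions with compact support, and for such functions
\[
\langle g_1,g_2\rangle_{\HH}=\iint g_1(z)g_2(z')\varphi(z-z')\,dz\,dz',\qquad
\varphi(t,s)=\alpha(2\alpha-1)\beta(2\beta-1)|t|^{2\alpha-2}|s|^{2\beta-2}.
\]
If $R$ is a rectangle with sides $h$ and $k$, integrating $\varphi$ over $[-h,h]\times[-k,k]$
gives
\begin{equation}\label{phi}
\int_R\varphi(z-z')\,dz'\le 4h^{2\alpha-1}k^{2\beta-1},\qquad z\in R.
\end{equation}

Let $I_n$ be the multiple integrals and $\delta$ the divergence with respect to $B$ (see
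\cite[Chapter 1]{N}). If $U_z=I_1(g(z,\cdot))$, with $g$ bounded, measurable and compactly
supported, then $\delta(U)=I_2(\tilde g)$, where $\tilde g$ is the symmetrization of $g$.
By the isometry of multiple integrals,
\begin{equation}\label{iso}
\E\,\delta(U)^2=2\|\tilde g\|^2_{\HH^{\otimes2}}\le 2\|g\|^2_{\HH^{\otimes2}}
=2\iint \E(U_zU_{z'})\,\varphi(z-z')\,dz\,dz'.
\end{equation}

\section{About the solution and its mean energy}

Equation (\ref{eq}) is solved path by path (see \cite{ENO} for more general drifts). Indeed, the
operator $(Wx)_{t,s}=\int_0^t\int_0^s x_{u,v}\,dv\,du$ satisfies $\|W^n\|\le (TS)^n/(n!)^2$ on
$C([0,T]\times[0,S])$. So there is exactly one continuous solution, $X=\sum_{n\ge0}(-\theta W)^nB$.
By Fubini's theorem for Wiener integrals,
\begin{equation}\label{sol}
X_{t,s}=\int_0^t\int_0^s\sum_{n\ge0}\frac{(-\theta)^n(t-u)^n(s-v)^n}{(n!)^2}\,dB_{u,v}.
\end{equation}
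We use this formula only to see that $X$ is a centered Gaussian field with locally bounded
variance, and that (\ref{iso}) applies to $U=X1_R$ for every bounded rectangle $R$.

The first lemma says that the noise prevents $X$ from being small.

\begin{lemma}\label{low}
For $T,S\ge2$ we have $m(T,S)\ge cTS$.
\end{lemma}
{\bf Proof: }Take the increment of (\ref{eq}) over $Q=[t,t+1]\times[s,s+1]$:
\[
I_1(1_Q)=X_{t+1,s+1}-X_{t+1,s}-X_{t,s+1}+X_{t,s}+\theta\int_QX_z\,dz .
\]
The left side has variance $1$, so by the Cauchy-Schwarz inequality
\[
1\le(4+\theta^2)\,\E\Big(X_{t+1,s+1}^2+X_{t+1,s}^2+X_{t,s+1}^2+X_{t,s}^2+\int_QX_z^2\,dz\Big).
\]
Integrate over $(t,s)\in[0,T-1]\times[0,S-1]$. Each of the five terms contributes at most
$m(T,S)$, and therefore $TS/4\le(T-1)(S-1)\le5(4+\theta^2)\,m(T,S)$. \qed

The second lemma says that the drift prevents $m$ from growing quickly.

\begin{lemma}\label{dbl}
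For $T,S>0$ we have $m(2T,2S)\le64\,m(T,S)$.
\end{lemma}
{\bf Proof: }Fix $h>0$ and let $X'$ be the solution of (\ref{eq}) driven by
$B_{h+t,s}-B_{h,s}$. It has the same law as $X$. In the difference
$Y_{t,s}=X_{h+t,s}-X'_{t,s}$ the noise cancels:
\[
Y_{t,s}=X_{h,s}-\theta\int_0^t\int_0^sY_{u,v}\,dv\,du .
\]
Hence $Y$ is continuously differentiable in $t$, and
\[
\frac{d}{dt}\int_0^SY_{t,s}^2\,ds=-2\theta\int_0^SY_{t,s}\int_0^sY_{t,v}\,dv\,ds
=-\theta\Big(\int_0^SY_{t,s}\,ds\Big)^2\le0 .
\]
Thus $\int_0^SY_{h,s}^2\,ds\le\int_0^SY_{0,s}^2\,ds=\int_0^SX_{h,s}^2\,ds$. Since
$X_{2h,s}^2\le2Y_{h,s}^2+2(X'_{h,s})^2$, we get
\[
\E\int_0^SX_{2h,s}^2\,ds\le4\,\E\int_0^SX_{h,s}^2\,ds .
\]
Integrating over $h\in(0,T)$ gives $m(2T,S)\le8\,m(T,S)$. The same argument in the second
variable gives $m(2T,2S)\le8\,m(2T,S)$. \qed

\section{Asymptotic behavior of the estimator}

We begin with the numerator $F_{T,S}=\delta(X1_{[0,T]\times[0,S]})$ of (\ref{err}). An almost
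sure limit over real $T,S$ requires a choice of version. As in \cite{CT} we take the continuous
one, whose existence is part of the next statement.

\begin{prop}\label{num}
The field $F$ has a continuous version, and for all $T,S>0$
\[
\E\sup_{t\le T,\,s\le S}|F_{t,s}|\le C\,T^{\alpha-\frac12}S^{\beta-\frac12}\,m(T,S)^{\frac12}.
\]
\end{prop}
{\bf Proof: }For a rectangle $R$ with sides $h$ and $k$ put $F(R)=\delta(X1_R)$, which is
additive in $R$. From (\ref{iso}), the inequality $2X_zX_{z'}\le X_z^2+X_{z'}^2$ and
(\ref{phi}),
\begin{equation}\label{rect}
\E\,F(R)^2\le8h^{2\alpha-1}k^{2\beta-1}\int_R\E X_z^2\,dz .
\end{equation}
For $i,j\ge0$, cut $[0,T]\times[0,S]$ into $2^i\times2^j$ equal rectangles and let $M_{i,j}$ be
the largest value of $|F(R)|$ among them. Summing (\ref{rect}) over these rectangles gives
\[
\E M_{i,j}^2\le8\,(2^{-i}T)^{2\alpha-1}(2^{-j}S)^{2\beta-1}\,m(T,S).
\]
Since $\alpha,\beta>\frac12$, the square roots of these bounds are summable, and
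\begin{equation}\label{sum}
\E\sum_{i,j\ge0}M_{i,j}\le C\,T^{\alpha-\frac12}S^{\beta-\frac12}\,m(T,S)^{\frac12}.
\end{equation}

Call $(t,s)\in[0,T]\times[0,S]$ a grid point if $t/T$ and $s/S$ are dyadic rationals. An interval
with dyadic rational endpoints is the union of its maximal dyadic subintervals. These are finite
in number, do not overlap, and include at most two of each length. Apply this to both sides of a
rectangle. Almost surely, for every rectangle $R$ whose corners are grid points, with sides $h$
and $k$,
\begin{equation}\label{chain}
|F(R)|\le4\sum_{i:\,2^{-i}T\le h}\ \sum_{j:\,2^{-j}S\le k}M_{i,j}.
\end{equation}
By (\ref{sum}), the right side tends to $0$ almost surely as $\min(h,k)\to0$. Now
$F_{t',s}-F_{t,s}=F([t,t']\times[0,s])$, and likewise in the second variable, so $F$ is almost
surely uniformly continuous on the grid points. Its continuous extension is a version of $F$,
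because $F$ is continuous in $L^2(\Omega)$ by (\ref{rect}). Continuous versions on different
rectangles agree almost surely where both are defined, so they define one on $\mathbb{R}_+^2$.
By (\ref{chain}) it is bounded on $[0,T]\times[0,S]$ by $4\sum_{i,j}M_{i,j}$, and (\ref{sum})
finishes the proof. \qed

For the denominator we need only the fact that $X$ is Gaussian.

\begin{prop}\label{den}
For $T,S\ge2$ we have $\E\,G_{T,S}^{-1/3}\le C\,m(T,S)^{-1/3}$. In particular $G_{T,S}>0$ almost
surely.
\end{prop}
{\bf Proof: }Expand $X$ in an orthonormal basis of $L^2([0,T]\times[0,S])$ made of eigenfunctions
of its covariance operator (the Karhunen-Lo\`eve expansion). This gives
$G_{T,S}=m(T,S)\sum_np_n\xi_n^2$, where the $\xi_n$ are standard normal, $p_n\ge0$ and
$\sum_np_n=1$. Since $x\mapsto x^{-1/3}$ is convex,
\[
\E\Big(\sum_np_n\xi_n^2\Big)^{-1/3}\le\sum_np_n\,\E|\xi_n|^{-2/3}=\E|\xi_1|^{-2/3}<\infty .
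\]
\qed

We can now prove the theorem. The case $a=b=0$ contains Theorem 1 of \cite{CT}.

\begin{theorem}\label{main}
Let $\theta>0$ and $\alpha,\beta\in(\frac12,1)$. Then
\[
\widehat\theta_{T,S}\to\theta\quad\mbox{almost surely as }T,S\to\infty .
\]
More precisely, $T^aS^b(\widehat\theta_{T,S}-\theta)\to0$ almost surely whenever
$0\le a<1-\alpha$ and $0\le b<1-\beta$. The limits are over real $T$ and $S$, with no relation
imposed between them.
\end{theorem}
{\bf Proof: }Let $T,S\ge2$. Since $G$ is nondecreasing in each variable, (\ref{err}) gives
\[
Z(T,S):=\sup_{(t,s)\in[T,2T]\times[S,2S]}|\widehat\theta_{t,s}-\theta|
\le G_{T,S}^{-1}\sup_{t\le2T,\,s\le2S}|F_{t,s}| .
\]
Apply H\"older's inequality with exponents $\frac43$ and $4$, then Propositions \ref{num} and
\ref{den}, then Lemmas \ref{dbl} and \ref{low}:
\begin{align}
\big(\E\,Z(T,S)^{1/4}\big)^4
&\le\big(\E\,G_{T,S}^{-1/3}\big)^3\ \E\sup_{t\le2T,\,s\le2S}|F_{t,s}|\nonumber\\
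&\le C\,T^{\alpha-\frac12}S^{\beta-\frac12}\,\frac{m(2T,2S)^{1/2}}{m(T,S)}
\le C\,T^{\alpha-1}S^{\beta-1}.\label{final}
\end{align}
Consequently the series
\[
\sum_{i,j\ge1}\big(2^{ai+bj}Z(2^i,2^j)\big)^{1/4}
\]
has finite expectation. So, almost surely, it converges and its terms tend to $0$ as
$i+j\to\infty$. It remains to note that
$T^aS^b|\widehat\theta_{T,S}-\theta|\le2^{a+b}\,2^{ai+bj}Z(2^i,2^j)$ for
$(T,S)\in[2^i,2^{i+1}]\times[2^j,2^{j+1}]$. \qed

We end with two comparisons with \cite{CT}, which play no role in the proof.

\begin{remark}\rm
The threshold $\frac58$ reappears if Lemma \ref{dbl} is replaced by a Bessel estimate. The kernel
in (\ref{sol}) is $J_0(2\sqrt{\theta(t-u)(s-v)})$, and $|J_0(x)|\le Cx^{-1/2}$. Together with
(\ref{phi}) this yields $m(T,S)\le CT^{2\alpha+\frac12}S^{2\beta+\frac12}$, so
Proposition \ref{num} gives the normalization $T^{2\alpha-\frac14}S^{2\beta-\frac14}$ of the
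numerator found in \cite{CT}. The last bound in (\ref{final}) then becomes
$CT^{2\alpha-\frac54}S^{2\beta-\frac54}$, whose exponents are negative exactly when
$\alpha,\beta<\frac58$.
\end{remark}

\begin{remark}\label{gaps}\rm
Three steps in the arXiv version of \cite{CT} are not valid as written. First, Lemma 2 there
deduces $A_N/B_N\to0$ almost surely from a polynomial decay of $A_N$ and from
$\E B_N\to\infty$. A counterexample is $A_N=N^{-2}$, with $B_N=N$ on a fixed event of probability
$\frac12$ and $B_N=N^{-2}$ off it. Second, the proof of Proposition 3 there uses
$x^{\frac12+\varepsilon}J_0(x)\to\infty$, although $J_0$ has arbitrarily large zeros. Third, the
proof of Proposition 2 there passes from integer to real $(T,S)$ by continuity alone, whereas a
uniform bound between the integers is needed. In the present proof these three tasks are carried
out by Proposition \ref{den}, Lemma \ref{low} and Proposition \ref{num} respectively.
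\end{remark}

\begin{thebibliography}{99}

\bibitem{AN} E. Al\`os and D. Nualart (2003): Stochastic integration with respect to the
fractional Brownian motion. {\it Stochastics and Stochastics Reports} 75, 129--152.

\bibitem{CW} A. Carbery and J. Wright (2001): Distributional and $L^q$ norm inequalities for
polynomials over convex bodies in $\mathbb{R}^n$. {\it Mathematical Research Letters} 8, 233--248.

\bibitem{CT} J. Clarke De la Cerda and C. A. Tudor (2012): Least squares estimator for the
parameter of the fractional Ornstein-Uhlenbeck sheet. {\it Journal of the Korean Statistical
Society} 41(3), 341--350. Statements are numbered as in arXiv:1109.0933.

\bibitem{ENO} M. Erraoui, D. Nualart and Y. Ouknine (2003): Hyperbolic stochastic partial
differential equations with additive fractional Brownian sheet. {\it Stochastics and Dynamics}
3(2), 121--139.

\bibitem{HLN} Y. Hu, F. Lu and D. Nualart (2013): Convergence of densities of some functionals of
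Gaussian processes. arXiv:1302.6962.

\bibitem{HN} Y. Hu and D. Nualart (2010): Parameter estimation for fractional Ornstein-Uhlenbeck
processes. {\it Statistics and Probability Letters} 80, 1030--1038.

\bibitem{HNZ} Y. Hu, D. Nualart and H. Zhou (2018): Drift parameter estimation for nonlinear
stochastic differential equations driven by fractional Brownian motion. arXiv:1803.01032.

\bibitem{KB} M. L. Kleptsyna and A. Le Breton (2002): Statistical analysis of the fractional
Ornstein-Uhlenbeck type process. {\it Statistical Inference for Stochastic Processes} 5, 229--248.

\bibitem{N} D. Nualart (2006): {\it The Malliavin Calculus and Related Topics.} Second edition,
Springer.

\bibitem{Se} R. J. Serfling (1970): Moment inequalities for the maximum cumulative sum.
{\it Annals of Mathematical Statistics} 41(4), 1227--1234.

\bibitem{SoTu} T. Sottinen and C. A. Tudor (2008): Parameter estimation for stochastic equations
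with additive fractional Brownian sheet. {\it Statistical Inference for Stochastic Processes} 11,
221--236.

\end{thebibliography}

\end{document}
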